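# The Exact Norm of Very Sparse Random Tensors and the Limits of Covariate-Assisted Tucker Decomposition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A common way to cluster a multi-layer network is to take a Tucker decomposition of its adjacency tensor, possibly after appending a weighted layer of covariate similarities. This article locates a sharp boundary at which that approach fails. We first determine the limiting injective norm of centered Bernoulli tensors of polynomial sparsity. For order $r\ge3$, side $n$ and density $n^{-1-\delta}$ with $0<\delta<r-1$, the limit is $\lfloor (r-1)/\delta\rfloor^{1/2}$ whenever $(r-1)/\delta$ is not an integer. The proof rests on a sharp inequality for sparse hypergraphs. We then compute the limiting clustering error of the least-squares Tucker fit in a model with two balanced communities, a Gaussian covariate, $L$ polynomial in $n$, and edge probabilities a sufficiently large constant multiple of $1/(n\sqrt L)$. Apart from exceptional growth rates of $L$, consistency has an explicit integer threshold. Below it, no covariate weight gives consistency, even one chosen from the data.

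**KEYWORDS** Community detection; Injective norm; Localization; Multi-layer network; Tucker decomposition

## 1. Introduction

Multi-layer networks record several kinds of links among the same nodes, and each layer is often too sparse to be analyzed alone. Methods for pooling the layers include spectral clustering of their sum (Paul and Chen 2020), debiased sums of squares (Lei and Lin 2023), and regularized tensor decomposition (Jing et al. 2021). Consider $n$ nodes, $L$ layers and edge probabilities of order $s_n$. In a two-block model with unknown layer types, Lei, Zhang, and Zhu (2024) place the statistical threshold at $s_n\asymp1/(nL)$. Under the low-degree conjecture, they place the computational threshold at $1/(n\sqrt L)$, up to logarithms.

Xu, Zhen, and Wang (2023) bring in node covariates $X$ by appending the layer $\alpha_nXX^T$ and applying an unregularized Tucker decomposition. They state consistency for $s_n\gg\log n/(nL)$ and recommend a range for $\alpha_n$. Sparse data, however, contain small stars on which a low-rank fit can concentrate. This effect is well known for graphs (Krivelevich and Sudakov 2003; Le, Levina, and Vershynin 2017), and Ke, Shi, and Xia (2019) and Jing et al. (2021) guard against it by regularizing their iterations. To decide when the unregularized fit follows the signal, and what the covariate layer changes, one needs the injective norm of the noise with its exact constant.

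Zhou and Zhu (2021) and Boedihardjo (2024) bound this norm with logarithmic losses. Lucca and Pesenti (2026), Zhou and Zhu (2026), and Lin and Lu (2026) obtain bounds of the correct order for sparse tensors. To our knowledge, the constant has not been identified for polynomially sparse tensors of any order $r\ge3$. The corresponding matrix problem is easy, because the matrix splits into blocks of bounded size. A tensor need not split, since every index can meet polynomially many nonzero entries.

This article makes two contributions. First, Theorem 1 shows that, under the polynomial scaling in Assumption A, the squared norm converges to an explicit integer $\Delta$, the largest number of ones in a fiber. As $\Delta$ stays bounded, the proof must show that no configuration present in the tensor beats a star by any fixed amount. Lemma 1 does this. Second, for the two-community model of Assumption B, Theorem 2 and Corollary 2 give the limiting error of the least-squares Tucker fit and its sharp consistency threshold. The fit can be inconsistent for every $\alpha_n$ although $s_n$ exceeds $\log n/(nL)$ by a polynomial factor, and although summing the layers solves the problem. These conclusions use no hardness conjecture. Proposition 1 gives a related obstruction for the embedding obtained by matricization.

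Section 2 describes the model and the estimators, and Section 3 states the results. Section 4 works through an example, and Section 5 concludes. The proofs are in the Appendix.

### 1.1. Notations

We view a tensor $\mathcal T$ of order $r$ as a multilinear form. Its injective norm is $\|\mathcal T\|=\max\mathcal T(u_1,\dots,u_r)$, the maximum being over unit vectors. A fiber is obtained by fixing all indices but one. We write $\mathcal M_1$ for mode-1 matricization and $\times_k$ for the mode-$k$ product.

A hypergraph $H$ is identified with its edge set, and $H[D]$ denotes the edges contained in a vertex set $D$. For $F\subset H$, let $\mathcal V(F)$ be the set of vertices covered by $F$. The *surplus* of $F$ is
$$\rho(F)=|\mathcal V(F)|-|F|.$$
The standard normal distribution function is $\Phi$, with $\Phi(-1/0)=0$. Positive constants $c,C$ may change from line to line, and "whp" means with probability tending to one.

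## 2. Model and Estimators

### 2.1. Sparse Bernoulli Tensors

Fix $r\ge3$. Let $\mathcal A$ be a binary $n_1\times\dots\times n_r$ tensor of one of two types.

- **Type I.** All entries are independent.
- **Type II.** Here $r=3$, and $\mathcal A$ is the $n\times n\times L$ adjacency tensor of an undirected multi-layer network with independent edges and no self-loops. Its layers are $A_1,\dots,A_L$.

The nonzero entries form an $r$-uniform hypergraph $H$. For Type I, its vertex set is the disjoint union of the $r$ index sets. For Type II, its vertices are the nodes and the layers, and a link between $i$ and $j$ in layer $l$ is the edge $\{i,j,l\}$.

### 2.2. Covariate-Assisted Tucker Decomposition

Let $z\in\{\pm1\}^n$ satisfy $\sum_iz_i=0$. We consider a Type II tensor and covariates given by
$$P(\mathcal A_{i,j,l}=1)=s_n(1+\theta_lz_iz_j),\qquad x_i=(1,\ z_i+\sigma g_i)^T. \tag{1}$$
The $g_i$ are independent standard normal variables, independent of $\mathcal A$. The noise level $\sigma>0$ is fixed, and $\max_l|\theta_l|$ is bounded away from one. Apart from the absence of self-loops, (1) is an instance of the model of Xu, Zhen, and Wang (2023).

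Let $X$ have rows $x_i^T$, and let $\widetilde{\mathcal A}$ have layers $\widetilde A_l=A_l$ for $l\le L$ and $\widetilde A_{L+1}=\alpha_nXX^T$, where $\alpha_n\ge0$. The *least-squares Tucker embedding* $\widehat U$ is the node factor of any solution of
$$\min_{\mathcal C,U,V}\|\widetilde{\mathcal A}-\mathcal C\times_1U\times_2U\times_3V\|_F, \tag{2}$$
where $U\in\mathbb R^{n\times2}$ and $V\in\mathbb R^{(L+1)\times2}$ have orthonormal columns. The rows of $\widehat U$ are divided into two clusters by $(1+\epsilon_n)$-optimal K-means, with $\epsilon_n\to0$. We write $\mathrm{Err}$ for the fraction of misclassified nodes, minimized over the two labelings of the clusters.

Xu, Zhen, and Wang (2023) compute their embedding by higher-order orthogonal iteration, a local search for the least-squares fit. Their formal definition instead uses the leading left singular vectors of $\mathcal M_1(\widetilde{\mathcal A})$. We denote the matrix of the first two such vectors by $\widehat U^{\rm mat}$ and treat it separately.

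## 3. Theory

We begin with a deterministic inequality.

**Lemma 1.** *Let $r\ge3$ and $\Delta\ge1$, and let $H$ be a finite $r$-uniform hypergraph with*
$$|F|\le\Delta\max\{1,\ \rho(F)-r+2\}\quad\text{for every nonempty }F\subset H. \tag{3}$$

*(a) If $H$ is $r$-partite, the binary tensor with one mode for each part and support $H$ has injective norm at most $\sqrt\Delta$.*

*(b) Let $r=3$. Suppose also that every nonempty $F\subset H$ has $\rho(F)\ge1$, and that $|F|\le\Delta/2$ whenever $\rho(F)=1$. Then for all nonnegative vertex weights $w_v$ with sum $W$ and maximum $w_{(1)}$,*
$$\sum_{e\in H}\prod_{v\in e}\sqrt{w_v}\le\sqrt{\Delta w_{(1)}}\,\frac{W-w_{(1)}}2\le\sqrt\Delta\,(W/3)^{3/2}.$$

For integer $\Delta$, a single fiber with $\Delta$ ones satisfies the hypotheses and attains both bounds. Condition (3) places no bound on vertex degrees, which is why it is useful for random tensors.

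**Assumption A.** Let $N=\max_kn_k\to\infty$. All edge probabilities lie in $[cs_n,Cs_n]$, and for constants $a\in(0,1]$ and $\delta>0$,
$$n_1\cdots n_r=N^{r-1+a+o(1)},\qquad Ns_n=N^{-\delta+o(1)}.$$
The number $(r-2+a)/\delta$ is not an integer, and its integer part $\Delta$ satisfies $\delta\Delta>1$.

Since $\delta(\Delta+1)>r-2+a$, the last inequality holds automatically if $\delta\le a$, or if $a=1$ and $\delta<r-1$.

**Theorem 1.** *Under Assumption A, for tensors of either type, $\|\mathcal A-\mathbb E\mathcal A\|\to\sqrt\Delta$ in probability. Moreover, the largest fiber sum of $\mathcal A$ equals $\Delta$ whp.*

**Corollary 1.** *Let $\mathcal A$ have order $r\ge3$, side $n$ and independent Bernoulli$(n^{-1-\delta})$ entries. If $0<\delta<r-1$ and $(r-1)/\delta$ is not an integer, then $\|\mathcal A-\mathbb E\mathcal A\|^2\to\lfloor(r-1)/\delta\rfloor$ in probability.*

The limiting norm is thus a step function of the sparsity exponent. We now turn to model (1), at the scale where signal and noise have comparable norms.

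**Assumption B.** In model (1), $L=n^{\ell+o(1)}$ with $0<\ell<2$. The number
$$\max\Big\{2+\frac2\ell,\ \frac4{2-\ell}\Big\}$$
is not an integer, and $\Delta$ is its integer part. Furthermore,
$$n^2s_n^2L\to\gamma\in(3\Delta,\infty),\qquad n^2s_n^2\sum_{l=1}^L\theta_l^2\to\tau>0.$$

Assumption B implies Assumption A with $a=\min\{\ell,2/\ell-1\}$, $\delta=a/2$ and the same $\Delta$. It also implies $\tau<\gamma$. The condition $\gamma>3\Delta$ ensures that one direction of the fit is asymptotically constant across nodes. The other direction is contested by a star, which contributes $\Delta$ to the squared norm of the fit, and by the vectors $z+tg$. When $n\alpha_n\to b$, the latter contribute
$$h_b(t)=\frac{\tau+b^2(1+\sigma t)^4}{(1+t^2)^2}.$$
Put $h_b^*=\max_{0\le t\le\sigma}h_b(t)$.

**Theorem 2.** *Suppose that Assumption B holds and $n\alpha_n\to b\in[0,\infty]$. The least-squares Tucker embedding has the following limits in probability.*

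*(a) If $b<\infty$ and $h_b^*<\Delta$, then $\mathrm{Err}\to1/2$.*

*(b) If $b<\infty$, $h_b^*>\Delta$ and $h_b$ has a unique maximizer $t_b$ on $[0,\sigma]$, then $\mathrm{Err}\to\Phi(-1/t_b)$. The maximizer is unique whenever $b=0$ or $\sigma\le\sqrt3$.*

*(c) If $b=\infty$, then $\mathrm{Err}\to\Phi(-1/\sigma)$.*

The covariate layer can therefore pull the fit away from a star, but the weight needed to do so lets covariate noise into the embedding. The next result quantifies this cost.

**Corollary 2.** *Suppose that Assumption B holds.*

*(a) If $\tau>\Delta$, every $\alpha_n=o(1/n)$ gives $\mathrm{Err}\to0$ in probability.*

*(b) If $\tau<\Delta$, let $t_*\in(0,\sigma)$ be the smallest positive root of*
$$(1+t^2)(1-t/\sigma)=\tau/\Delta.$$
*For every $\varepsilon>0$, whp $\mathrm{Err}\ge\Phi(-1/t_*)-\varepsilon$ simultaneously for all $\alpha_n\ge0$. If $\sigma\le\sqrt3$, weights of the form $b/n$ give limiting errors arbitrarily close to $\Phi(-1/t_*)$.*

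The bound in (b) is simultaneous in the weight, so it applies to every tuning rule. The matricization embedding has an obstruction of its own, caused by the diagonal bias studied by Lei and Lin (2023).

**Proposition 1.** *Under Assumption B, with or without self-loops in (1),*
$$\sup_{\alpha_n\ge0}\ n^{-1}\|(\widehat U^{\rm mat})^Tz\|^2\le(1+\sigma^2)^{-1}+o_p(1).$$

The column space of $X$ alone already attains the right-hand side.

## 4. An Example

Take $L=\lfloor n^{3/5}\rfloor$, $s_n=5/(n\sqrt L)$ and $\sigma=1$, and let $\theta_l$ alternate between $0$ and $1/2$. Then $\Delta=5$, $\gamma=25$, $\tau=25/8$ and $t_*=1/2$. The equation $h_b^*=\Delta$ holds at $b_*=\sqrt{25/27}\approx0.962$.

**Table 1.** Limiting errors in the example, computed from Theorem 2.

| $\lim n\alpha_n$ | below $b_*$ | just above $b_*$ | 1.070 | 1.464 | $\infty$ |
|---|---|---|---|---|---|
| Error | 0.5 | 0.023 | 0.048 | 0.106 | 0.159 |

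The best weights lie immediately next to weights at which the method does no better than guessing. Yet the clustering problem is easy. By (10) below, the second eigenvector of $\sum_lA_l$ is asymptotically parallel to $z$.

This example meets Assumptions A–C of Xu, Zhen, and Wang (2023), and $s_n\gg\log n/(nL)$. Their Corollary 1 prescribes $\alpha_n=o(\sqrt Ls_n)$, that is, $b=0$. At such weights the least-squares fit has limiting error $1/2$, so their consistency statement does not hold for it.

For the matricization embedding, their Lemmas 4–6 at $\alpha_n=0$ would give $n^{-1}\|(\widehat U^{\rm mat})^Tz\|^2\to1$, which Proposition 1 rules out. The gap lies in the proof of their Lemma 5. It identifies the leading left singular space of $\mathcal M_1(\widetilde{\mathcal A})$ with that of its product with the population factors. This identity holds for the low-rank population tensor, but not for the observed one.

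## 5. Summary

Under Assumption A, the injective norm of a centered Bernoulli tensor is asymptotically the norm of its heaviest fiber. Under Assumption B, this gives the threshold $\tau=\Delta$ for the least-squares Tucker fit and a positive error floor below it for all covariate weights. We have not treated integer exponent ratios, the range $\gamma\le3\Delta$, or more than two communities. The clustering results concern the global solution of (2), and they do not exclude good performance by regularized methods or by suitably initialized local search.

## Appendix

**Proof of Lemma 1.** Fix nonnegative vertex weights with sum $W$. Let $x_e\le y_e$ be the two smallest weights in an edge $e$, and let $w(D)$ be the total weight of a set $D$.

Given a set $D_0$ of $r-2$ vertices, choose an inclusion-maximal $D\supset D_0$ with $|D|-|H[D]|\le r-2$. Such a set exists because $D_0$ qualifies. By (3), $|H[D]|\le\Delta$.

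Put $H'=H\setminus H[D]$. For nonempty $F\subset H'$, let
$$F'=F\cup H[D],\qquad j=|D\cup\mathcal V(F)|-|F'|-r+2.$$
Maximality of $D$ gives $j\ge1$. Since $\rho(F')-r+2\le j$, condition (3) gives $|F|\le\Delta j$. The defining property of $D$ gives $j\le|\mathcal V(F)\setminus D|-|F|$. Therefore
$$|\mathcal V(F)\setminus D|\ge(1+1/\Delta)|F|.$$

Apply this to $F_t=\{e\in H':y_e>t\}$. A vertex covered by $F_t$ either has weight above $t$, or is the unique lightest vertex of an edge $e\in F_t$ with $x_e\le t$. There are $|F_t|-\#\{e\in H':x_e>t\}$ such edges. Hence
$$\#\{e\in H':x_e>t\}+\Delta^{-1}\#\{e\in H':y_e>t\}\le\#\{v\notin D:w_v>t\}. \tag{4}$$
Integrating over $t\ge0$ and using $x+y/\Delta\ge2\sqrt{xy/\Delta}$ yields
$$\sum_{e\in H'}\sqrt{x_ey_e}\le\sqrt\Delta\,\frac{W-w(D)}2. \tag{5}$$

(a) Let the weights be the squared coordinates of $r$ unit vectors, so that $W=r$. Order the parts by decreasing maximum weight, and let $D_0$ contain a heaviest vertex from each of the first $r-2$ parts. Let $W_k$ be the weight of $D$ in part $k$.

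The $r-2$ heaviest vertices of any edge lie in distinct parts, so the product of their weights is at most $W_1\cdots W_{r-2}$. By Cauchy–Schwarz, the edges of $H[D]$ contribute at most $(\Delta W_1\cdots W_r)^{1/2}$. Together with (5), this gives
$$
\begin{aligned}
\sum_{e\in H}\prod_{v\in e}\sqrt{w_v}
&\le\sqrt{\Delta W_1\cdots W_{r-2}}\Big(\sqrt{W_{r-1}W_r}+\frac{r-\sum_{k\le r}W_k}2\Big)\\
&\le\sqrt{\Delta W_1\cdots W_{r-2}}\ \frac{r-\sum_{k\le r-2}W_k}2.
\end{aligned}
$$
The numbers $W_1,\dots,W_{r-2}$, together with two copies of the last fraction, are $r$ nonnegative numbers with sum $r$. Their product is at most one, which proves (a).

(b) Let $D_0$ consist of a heaviest vertex. If $H[D]$ is nonempty, it has surplus one and hence at most $\Delta/2$ edges. In that case let $m$ be the second largest weight in $D$, and put $R=w(D)-w_{(1)}$.

Any $j\ge3$ vertices span at most $j-1\le2(j-2)$ edges, and fewer vertices span none. Applying this to $\{v\in D:w_v>t\}$ and integrating gives $\sum_{H[D]}x_e\le2(R-m)$. Also, $\sum_{H[D]}y_e\le\Delta m/2$. By Cauchy–Schwarz,
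$$\sum_{e\in H[D]}\sqrt{x_ey_e}\le\sqrt{\Delta m(R-m)}\le\sqrt\Delta\,R/2.$$
Adding (5) and multiplying by $\sqrt{w_{(1)}}$ proves the first inequality. The resulting bound is largest at $w_{(1)}=W/3$, which proves the second. □

Let $\mathcal E=\mathcal A-\mathbb E\mathcal A$. For a vertex set $S$, let $H_S$ consist of the edges of $H$ with at most two vertices outside $S$.

**Lemma 2.** *Under Assumption A, fix $\delta'\in(0,\delta)$. For all sufficiently small $\eta>0$, whp every $S$ with $|S|\le rN^\eta$ and every nonempty $F\subset H_S$ satisfy*
$$\rho(F)\ge\delta'|F|+1-a.$$

**Proof of Lemma 2.** Put $\kappa=(\delta-\delta')/(r+4)$ and take $\eta\le\kappa/2$. To specify $k$ edges covering $v$ vertices, choose one edge, then the other $v-r$ vertices, and then the edges on these vertices. For $k\le N^\kappa$ and large $N$, the expected number of such sets in $H$ is at most
$$N^{r-1+a+\kappa}(rN)^{v-r}(rk)^{rk}N^{(-1-\delta+\kappa)k}\le N^{v-k-1+a-\delta k}\big(r^{2r}N^{(r+2)\kappa}\big)^k.$$
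If $v-k<(\delta'+\kappa)k+1-a$, this is at most $(r^{2r}N^{-\kappa})^k$. Summing over $k$ and $v\le rk$ shows that whp
$$\rho(G)\ge(\delta'+\kappa)|G|+1-a\quad\text{for all }G\subset H\text{ with }1\le|G|\le N^\kappa. \tag{6}$$

Assume (6), and let $F\subset H_S$. Call two edges adjacent if they share a vertex outside $S$, and divide $F$ into connected classes. A connected set $G$ covers at most $|G|+1$ vertices outside $S$, so $\rho(G)\le|S|+1$. By (6), no connected set has exactly $\lfloor N^\kappa\rfloor$ edges. Every class therefore has fewer edges than this, and by (6) again it has at most $(|S|+1)/\delta'\le N^\kappa/2$ edges.

Call a class $G$ tight if $|\mathcal V(G)\setminus S|<(1+\delta')|G|$. Any union $G$ of tight classes satisfies $\rho(G)\le|S|+\delta'|G|$. If it has at most $N^\kappa$ edges, (6) forces $|G|\le|S|/\kappa\le N^\kappa/2$. Adding the tight classes one at a time, we see that their union $F_0$ has at most $N^\kappa/2$ edges. If there is no tight class, let $F_0$ be any one class.

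In either case (6) applies to $F_0$. Each remaining class $G$ brings at least $(1+\delta')|G|$ new vertices, and so raises the surplus by at least $\delta'|G|$. □

The next lemma uses discrepancy bounds in the manner of Friedman, Kahn, and Szemerédi (1989). Jing et al. (2021) give related bounds for incoherent vectors.

**Lemma 3.** *Under Assumption A, fix $0<\eta<\min\{\delta,1\}$. Then $\mathcal E(u_1,\dots,u_r)=o_p(1)$ uniformly over vectors of norm at most one, at least three of which satisfy $\|u_k\|_\infty\le N^{-\eta/2}$.*

**Proof of Lemma 3.** Take integers $m_1,\dots,m_r$ between $1$ and $N$. Let $m$ be their product and $m_{(1)}\ge m_{(2)}\ge m_{(3)}$ the three largest. For index sets with $|I_k|\le m_k$, put $Z=\mathcal E(1_{I_1},\dots,1_{I_r})$.

The variable $Z$ is a sum of independent centered terms bounded by 2, with total variance at most $Cs_nm$. There are at most $(N+1)^{rm_{(1)}}$ choices of the sets. By Bernstein's inequality and a union bound, whp, for all sizes and all sets,
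$$|Z|\le C\big(\sqrt{s_nm\,m_{(1)}\log N}+m_{(1)}\log N\big).$$
Next, replace the set with the largest size bound by its entire index set. This can only increase the sums of $\mathcal A$ and of $\mathbb E\mathcal A$, and it leaves at most $(N+1)^{rm_{(2)}}$ choices. The same argument, applied to the enlarged sums, gives
$$|Z|\le C\big(Ns_nm/m_{(1)}+m_{(2)}\log N\big).$$
With $\omega=m_{(1)}^2/m$, these bounds imply
$$\frac{|Z|}{\sqrt m}\le C\min\Big\{\sqrt{Ns_n\log N}+\sqrt\omega\log N,\ \frac{Ns_n+(\log N)/m_{(3)}}{\sqrt\omega}\Big\}.$$
If $m_{(3)}\ge N^\eta$, the right side is at most $CN^{-\eta/2}\log N$. To see this, use the first expression when $\omega\le N^{-\eta}$ and the second otherwise.

Finally, write $u_k=\int_0^{\|u_k\|_\infty}(1_{\{u_k>t\}}-1_{\{u_k<-t\}})\,dt$. These level sets have size at most $m(t)=\min\{N,\lceil t^{-2}\rceil\}$, and $m(t)\ge N^\eta$ for $t\le N^{-\eta/2}$. Since $\int_0^1\sqrt{m(t)}\,dt\le C\log N$, multilinearity gives the bound $CN^{-\eta/2}\log^{r+1}N$. □

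**Proof of Theorem 1 and Corollary 1.** Along a longest mode there are $N^{r-2+a+o(1)}$ mutually independent fibers of length $N$. For Type II with $n>L$, use instead the half-fibers $(\mathcal A_{i,j,l})_{j>n/2}$ with $i\le n/2$. Each contains at least $\Delta$ ones with probability at least $c(Ns_n)^\Delta$. Since $\delta\Delta<r-2+a$, whp one of them does. Testing $\mathcal E$ on these $\Delta$ entries gives $\|\mathcal E\|\ge\sqrt\Delta-o(1)$. Since $\delta(\Delta+1)>r-2+a$, a union bound shows that whp no fiber contains $\Delta+1$ ones.

For the upper bound, choose $\delta'<\delta$ with $\delta'\Delta>1$ and $\delta'(\Delta+1)>r-2+a$. Take $\eta<\min\{\delta/r,1/4\}$ small enough for Lemma 2. Consider unit vectors $u_1,\dots,u_r$. For Type I, let the vertex weights be their squared coordinates. For Type II, symmetry of the layers allows us to consider only triples $(u,u,v)$, and we set $w_i=2u_i^2$ and $w_l=v_l^2$. In both cases $W=r$.

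Let $S$ contain the vertices whose coordinates exceed $N^{-\eta/2}$ in absolute value, so that $|S|\le rN^\eta$. Split each vector into its parts on and off $S$, and expand the form. Terms with at least three factors off $S$ are negligible by Lemma 3. In the other terms, $\mathbb E\mathcal A$ contributes at most $Cs_nN|S|^{(r-2)/2}=o(1)$. Thus, whp and uniformly in the vectors,
$$\mathcal E(u_1,\dots,u_r)\le\sum_{e\in H_S}\prod_{v\in e}\sqrt{w_v}+o(1). \tag{7}$$

By Lemma 2, every nonempty $F\subset H_S$ has $\rho(F)\ge1$ and $|F|\le(\rho(F)-1+a)/\delta'$. This has three consequences.

- If $\rho(F)\le r-1$, then $|F|<\Delta+1$.
- If $\rho(F)=r-2+j$ with $j\ge1$, then $|F|<\Delta+1+(j-1)\Delta$.
- If $r=3$ and $\rho(F)=1$, then $2|F|\le(1+a)/\delta'<\Delta+1$.

As $|F|$ and $\Delta$ are integers, $H_S$ satisfies the hypotheses of Lemma 1. Part (a) for Type I and part (b) for Type II bound the sum in (7) by $\sqrt\Delta$. Corollary 1 is the case $a=1$. □

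Finitely many statements that hold whp, or with $o_p(1)$ errors, hold with deterministic $o(1)$ errors on common events of probability tending to one. In Lemmas 4 and 5 and the proof of Theorem 2, we argue along an arbitrary sequence of outcomes in such events. We write $E_l$ for the layers of $\mathcal E$.

**Lemma 4.** *For Type II under Assumption A, any unit vectors $u$ with $\sum_l(u^TE_lu)^2\to\Delta$ satisfy $\|u\|_1=o(\sqrt n)$ and $\liminf\|u\|_\infty>0$.*

**Proof of Lemma 4.** Choose unit vectors $v$ with $\mathcal E(u,u,v)\to\sqrt\Delta$, and define $S$ and $w$ as above. By Bernstein's inequality, whp all degrees in $H$ are at most $C(nNs_n+\log N)$. Assumption A gives $n\ge\sqrt N$ for large $N$. Every edge of $H_S$ meets $S$, so $|\mathcal V(H_S)|=o(n)$.

Apply Lemma 1(b) to the weights restricted to $\mathcal V(H_S)$. In view of (7), their sum must tend to 3. Hence $u$ has squared norm $1-o(1)$ on $o(n)$ nodes, and $\|u\|_1=o(\sqrt n)$.

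Applied to the unrestricted weights, Lemma 1(b) forces $w_{(1)}\to1$. Suppose that $\|u\|_\infty\to0$ along a subsequence. Then the heaviest vertex is a layer, and the second largest weight $w_{(2)}$ tends to zero. Lemma 2 gives $|\mathcal V(F)|\ge(1+\delta')|F|$ for $F\subset H_S$. The argument for (4) therefore applies to $H_S$ with $D=\emptyset$ and with $\delta'$ in place of $1/\Delta$. The left side of (4) vanishes for $t\ge w_{(2)}$, so integration gives
$$\sum_{e\in H_S}(x_e+\delta'y_e)\le3-w_{(1)}+w_{(2)}\to2.$$
The sum in (7) is then at most $1/\sqrt{\delta'}+o(1)$. This contradicts $\delta'\Delta>1$. □

For a partition of the nodes into $J$ and $J^c$, let $P_J$ be the orthogonal projection onto the span of $1_J$ and $1_{J^c}$.

**Lemma 5.** *Fix $t\ge0$ and put $Y=z+tg$. Any partitions maximizing $\|P_JY\|^2/n$ up to $o(1)$ have $\mathrm{Err}\to\Phi(-1/t)$.*

**Proof of Lemma 5.** We use only the weak convergence of the empirical law of $(z_i,g_i)$ and the boundedness of its fourth moments. Let $T=|1+tg_0|$ with $g_0$ standard normal, and put $\nu=\mathbb ET$. We first show that
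$$\mathbb E(T-y)_+\le\nu e^{-y/\nu},\qquad y\ge0. \tag{8}$$
This is clear for $t=0$. For $t>0$, the density of $T$ is proportional to $e^{-y^2/(2t^2)}\cosh(y/t^2)$. Its logarithmic derivative is concave on $[0,\infty)$ and vanishes at zero. The density thus increases up to its mode and is log-concave afterwards, so the hazard rate is nondecreasing on both intervals. It follows that $\mathbb E(T-y)_+\le\nu P(T>y)$. Since $P(T>y)$ is minus the derivative of the left side, integration gives (8). This is the classical comparison with the exponential law (Barlow and Proschan 1975).

Let $J$ be the smaller cluster, and pass to a subsequence with $2|J|/n\to p\in[0,1]$. The partition by the sign of $Y_i$ has limiting value $\nu^2$. If $p=0$, then Cauchy–Schwarz, the fourth-moment bound and $\sum_iY_i=o(n)$ give $\|P_JY\|^2/n\to0$, which is impossible.

If $p>0$, then for every $y\ge0$,
$$\frac1n\Big|\sum_{i\in J}Y_i\Big|\le\frac{py+\mathbb E(T-y)_+}2+o(1).$$
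Taking $y=-\nu\log p$ and using (8), we obtain
$$\frac{\|P_JY\|^2}n=\frac4{p(2-p)}\Big(\frac1n\sum_{i\in J}Y_i\Big)^2+o(1)\le\nu^2\,\frac{p(1-\log p)^2}{2-p}+o(1).$$
The last ratio is below one for $p<1$, because $(1+x)^2<2e^x-1$ for $x>0$. Hence $p=1$ and $|\sum_{i\in J}Y_i|/n\to\nu/2$.

After exchanging the clusters if necessary, the sum of $|Y_i|$ over the symmetric difference of $J$ and $\{i:Y_i>0\}$ is therefore $o(n)$. As $P(T=0)=0$, that difference has $o(n)$ elements. The sign partition has limiting error $\Phi(-1/t)$. □

**Proof of Theorem 2.** Let $q_1=1_n/\sqrt n$ and $q_2=z/\sqrt n$. Let $q_3$ be the normalized residual of $g$ after projection on these two vectors, and put $Q=(q_1,q_2,q_3)$ and $\xi=(0,1,\sigma)^T$. Then
$$X/\sqrt n=(q_1,Q\xi)+o_p(1),\qquad\|q_k\|_\infty=O_p\big(\sqrt{(\log n)/n}\big).$$
With $d=ns_n$, redefine $E_l=A_l-d(q_1q_1^T+\theta_lq_2q_2^T)$. This changes $\mathcal E$ by at most $2s_n\sqrt L=o(1)$ in injective norm, so Theorem 1 and Lemma 4 still apply.

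*(I) Separating signal and noise.* We use the matrix Bernstein inequality (Tropp 2012, Theorem 1.6) in the following form. Suppose that independent centered matrices $Z_k$ have dimensions at most $N$ and norms at most $B$, and that $\sum\mathbb EZ_kZ_k^T$ and $\sum\mathbb EZ_k^TZ_k$ have norms at most $v$. Then $\|\sum Z_k\|=O_p(\sqrt{v\log N}+B\log N)$.

For the $n\times L$ matrix obtained by contracting $\mathcal A-\mathbb E\mathcal A$ with $q_k$, conditionally on $g$, we may take $B=2\|q_k\|_\infty$ and $v=CNs_n$. For its weighted layer sums with weights at most $d$, we may take $B=d$ and $v=Cns_n$. The diagonal correction above is negligible in both cases. Thus
$$\max_{k\le3}\ \sup_{\|u\|=\|u'\|=1}|\mathcal E(q_k,u,u')|=o_p(1), \tag{9}$$
$$\Big\|d\sum_lE_l\Big\|+\Big\|d\sum_l\theta_lE_l\Big\|=o_p(1). \tag{10}$$
None of the events used so far involves $\alpha_n$.

Suppose first that $b<\infty$. Pass to a subsequence with $d^2\sum_l\theta_l\to\mu$, where $|\mu|\le\sqrt{\gamma\tau}$. For $U$ with two orthonormal columns, put
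$$\Lambda(U)=\sum_{l\le L+1}\|U^T\widetilde A_lU\|_F^2,\qquad R=Q^TUU^TQ,\qquad U_\perp=(I-QQ^T)U.$$
By (10), the cross terms between signal and noise are negligible. By (9), we may replace $U$ with $U_\perp$ in the noise term. Uniformly in $U$,
$$
\begin{aligned}
\Lambda(U)={}&(\gamma+b^2)R_{11}^2+\tau R_{22}^2+b^2(\xi^TR\xi)^2+2\mu R_{12}^2+2b^2(e_1^TR\xi)^2\\
&+\sum_{l\le L}\|U_\perp^TE_lU_\perp\|_F^2+o(1).
\end{aligned}\tag{11}
$$
The last sum is at most $\|\mathcal E\|^2\|U_\perp\|_F^4=\Delta(2-\operatorname{tr}R)^2+o(1)$. Define $\Psi(R)$ as the first line of (11), with $\mu$ replaced by $\mu_+=\max\{\mu,0\}$, plus $\Delta(2-\operatorname{tr}R)^2$. Then $\Lambda(U)\le\Psi(R)+o(1)$.

*(II) The limiting problem.* We maximize the convex function $\Psi$ over $\{0\preceq R\preceq I_3,\ \operatorname{tr}R\le2\}$. This set is the convex hull of the orthogonal projections of rank at most two.

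A projection of rank one or two has the form $yy^T$ or $I_3-yy^T$, where $y=(\sqrt p,\sqrt{1-p}\,y')$ and $y'\in\mathbb R^2$ is a unit vector. For fixed $y'$, in either case, $\Psi$ is quadratic in $p$ with leading coefficient
$$\gamma+\tau(y_1')^4-2\mu_+(y_1')^2+b^2\{1-(y_1'+\sigma y_2')^2\}^2\ \ge\ \{\sqrt\gamma-\sqrt\tau(y_1')^2\}^2>0.$$
A maximizing projection of rank one or two therefore has $p\in\{0,1\}$. Put $y_t=(0,1,t)^T/\sqrt{1+t^2}$ for $t\in\mathbb R\cup\{\infty\}$. The remaining candidates are as follows.

| $R$ | $\Psi(R)$ |
|---|---|
| $e_1e_1^T$ | $\gamma+b^2+\Delta$ |
| $e_1e_1^T+y_ty_t^T$ | $\gamma+b^2+h_b(t)$ |
| $0$ | $4\Delta$ |
| $y_ty_t^T$ | $h_b(t)+\Delta$ |
| $I_3-e_1e_1^T$ | $\tau+b^2(1+\sigma^2)^2$ |

The last three are strictly suboptimal, since $\gamma>3\Delta$, $\gamma>\tau$ and $h_b(\sigma)\ge b^2(1+\sigma^2)^2$.

All maximizers of $h_b$ lie in $[0,\sigma]$. For $b=0$ the only maximizer is zero. For $b>0$, we have $h_b(t)<h_b(-t)$ when $t<0$, and $h_b(t)<h_b(\sigma)$ when $\sigma<t\le\infty$. Consequently,
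$$\max\Psi=\gamma+b^2+\max\{\Delta,h_b^*\}.$$
Distinct maximizing projections differ in $\operatorname{tr}R$ or in $R_{22}$, and $\Psi$ contains a strictly convex term in each of these quantities. Hence no proper mixture of them is a maximizer.

*(III) Convergence of the fit.* Problem (2) is equivalent to maximizing $\|\widetilde{\mathcal A}\times_1U^T\times_2U^T\times_3V^T\|_F^2$, which is at most $\Lambda(U)$. Given orthonormal $u_1,u_2$, choose $V$ whose range contains both vectors $(u_k^T\widetilde A_lu_k)_{l\le L+1}$. This shows that
$$\Lambda(\widehat U)\ge\sum_{k=1}^2\sum_{l\le L+1}(u_k^T\widetilde A_lu_k)^2. \tag{12}$$

The pair $(q_1,Qy_t)$ gives $\gamma+b^2+h_b(t)+o(1)$ in (12). A unit vector maximizing $\sum_l(u^TE_lu)^2$ is asymptotically orthogonal to $q_1$ and $q_2$, by Lemma 4. Orthogonalized against $q_1$ and paired with it, this vector gives at least $\gamma+b^2+\Delta-o(1)$. Thus $\Lambda(\widehat U)\ge\max\Psi-o(1)$, and every limit point of $Q^T\widehat U\widehat U^TQ$ maximizes $\Psi$.

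Along a further subsequence, and after rotating the columns, we therefore have $\widehat U=(q_1+o(1),\hat u)$, and one of two cases holds.

1. We have $h_b^*\le\Delta$ and $Q^T\hat u\to0$. Then (11) gives $\sum_l(\hat u^TE_l\hat u)^2\to\Delta$.
2. We have $h_b^*\ge\Delta$ and $\hat u=Qy_t+o(1)$ for a maximizer $t$ of $h_b$.

If $b=\infty$, put $B=q_1q_1^T+Q\xi\xi^TQ^T$. Then $\Lambda(U)/(n\alpha_n)^2=\|U^TBU\|_F^2+o(1)$ uniformly in $U$. Using $(q_1,Qy_\sigma)$ in (12) gives $\|\widehat U^TB\widehat U\|_F\to\|B\|_F$. The range of $\widehat U$ thus approaches that of $B$, so $\widehat U=(q_1,Qy_\sigma)+o(1)$ up to rotation.

*(IV) The K-means step.* With optimal centers, a partition has cost
$$2-\|P_J\widehat U\|_F^2=1-\|P_J\hat u\|^2+o(1).$$
The chosen partition therefore maximizes $\|P_J\hat u\|^2$ up to $o(1)$.

In case 1, Lemma 4 shows that splitting off a single node gives a value bounded away from zero. A partition with both clusters of size at least $\varepsilon n$ gives at most $\|\hat u\|_1^2/(\varepsilon n)\to0$. One cluster must thus have $o(n)$ nodes, and $\mathrm{Err}\to1/2$. In case 2, Lemma 5 gives $\mathrm{Err}\to\Phi(-1/t)$. For $b=\infty$ it gives the same limit with $t=\sigma$. Since the subsequences were arbitrary, the stated limits follow.

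Finally, $h_b'(t)$ has the sign of $b^2(1+\sigma t)^3(\sigma-t)-\tau t$. Every maximizer therefore lies in $[0,\sigma)$ and satisfies
$$b^2=\frac{\tau t}{(1+\sigma t)^3(\sigma-t)}. \tag{13}$$
The derivative of the right side has the sign of $1-2\sigma t+3t^2$. For $\sigma\le\sqrt3$, the right side is thus an increasing bijection from $[0,\sigma)$ to $[0,\infty)$, which proves uniqueness. □

**Proof of Corollary 2.** Part (a) is Theorem 2(b) with $b=0$, $t_0=0$ and $h_0^*=\tau$.

For (b), put $\phi(t)=(1+t^2)(1-t/\sigma)$. Substituting (13) into $h_b$ shows that $h_b^*=\tau/\phi(t)$ at every maximizer $t$. Since $\phi(0)=1>\tau/\Delta$, the inequality $h_b^*\ge\Delta$ forces $t\ge t_*$.

The events in the proof of Theorem 2 do not depend on the weight. Along any sequence of outcomes in these events and any sequence of weights, that proof shows that every limit point of $\mathrm{Err}$ is either $1/2$ or $\Phi(-1/t)$ with $t\ge t_*$. This gives the simultaneous bound.

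If $\sigma\le\sqrt3$, then $\phi$ is strictly decreasing. By (13), each $t\in(t_*,\sigma)$ equals $t_b$ for some $b$, and this $b$ has $h_b^*>\Delta$. Apply Theorem 2(b) and let $t\downarrow t_*$. □

**Proof of Proposition 1.** The columns of $\widehat U^{\rm mat}$ are leading eigenvectors of $G=G_0+\alpha_n^2(XX^T)^2$, where $G_0=\sum_lA_l^2$. The diagonal entries of $G_0$ are the total node degrees. They have a common mean $m\sim nLs_n\to\infty$ and variances asymptotic to $m$.

The off-diagonal sum in row $i$ counts two-step walks within a layer from $i$ to another node. Edge-disjoint pairs of such walks contribute $O((Ln^2s_n^2)^2)$ to its second moment. Overlapping pairs contribute $O(L(ns_n)^2+L(ns_n)^3)$. The second moment is therefore bounded. As $g$ is independent of $\mathcal A$,
$$\|(G_0-mI)y\|=O_p(\sqrt{nm})\quad\text{for }y\in\{1_n,z,g\}. \tag{14}$$

For fixed $k$, the leading $k\times k$ submatrix of $G_0$ is diagonal whp, since each off-diagonal entry has mean $O(1/n)$. Also, whp there are no edges among the first $k$ nodes, since $Ls_n\to0$. By the central limit theorem, their standardized degrees converge to independent standard normal variables. Interlacing, followed by $k\to\infty$, shows that the second largest eigenvalue satisfies $(\lambda_2(G_0)-m)/\sqrt m\to\infty$ in probability. Moreover, $\lambda_2(G)\ge\lambda_2(G_0)$ for every $\alpha_n$.

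Let $y$ be the residual of $z$ after projection on the columns of $X$. It is a combination of $1_n,z,g$ with $O_p(1)$ coefficients, and $Gy=G_0y$. By (14), whp and for all $\alpha_n$,
$$\|(\widehat U^{\rm mat})^Ty\|\le\frac{\|(G_0-mI)y\|}{\lambda_2(G_0)-m}=o_p(\sqrt n).$$
The result follows from the triangle inequality and $\|z-y\|^2/n\to(1+\sigma^2)^{-1}$ in probability. □
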